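# On the Zero Eigenvalue and Optimal Learning of Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many equivalence queries are needed to learn a Multiplicity Automaton (MA) in terms of its matrices. Let $s$ be the size of the target, and let $d$ be the total algebraic multiplicity of the eigenvalue $0$ in its transition matrices. For every field, and every budget of $Q$ membership queries above a fixed polynomial, the optimal number of equivalence queries of a randomized learner is
$$\Theta\left(\frac{\log\binom{s+d}{d}}{\log Q}\right),$$
rounded down. The learner is efficient. The lower bound holds for arbitrary hypotheses and unlimited computation. The worst-case bound of Bisht, Bshouty and Mazzawi is the value of this expression at the largest possible $d$.

The main tool is a lower bound, independent of the field, on the probability that a random product of possibly singular matrices moves a vector out of a subspace.

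## 1 Introduction

Multiplicity automata over a field are learnable in polynomial time from membership and equivalence queries [8, 7]. A membership query is a single experiment on the target, while an equivalence query concerns all inputs at once. It is therefore natural to minimize the latter.

The algorithm of Beimel et al. [7] asks $s+1$ equivalence queries for a target of size $s$. Bisht, Bshouty and Mazzawi [11] reduced this to $O(s\log|\Sigma|/\log s)$ and showed that no polynomial time learner does better in the worst case. Similar tradeoffs for DFA appear in [4, 12]. Later work extends learnability to trees and to rings [17, 3], but as far as we know the bound of [11] has remained the best one.

That bound depends only on the number of states. We ask which property of the matrices makes equivalence queries necessary. The answer is the *nil-dimension* $d$, the sum over all letters of the algebraic multiplicity of the eigenvalue $0$. It ranges from $0$ to $s|\Sigma|$. Our results hold over every field.

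1. **Random Words:** A nonzero MA is nonzero on a random word of expected length $2|\Sigma|s^2$ with probability at least $1/\big(6|\Sigma|s^3\binom{s+d}{d}\big)$ (Theorem 1).
2. **Upper Bound:** For every $K\ge2$, an MA is learnable with $\lfloor\log\binom{s+d}{d}/\log K\rfloor$ equivalence queries. The number of membership queries is $K$ times a fixed polynomial (Theorem 2).
3. **Lower Bound:** This tradeoff is optimal up to a constant factor for all $s$, all $d$ and all alphabets with at least two letters (Theorem 4). For a fixed alphabet, polynomial time learning takes $\Theta(d)$ equivalence queries when $d$ is unbounded and at most $s^{1-\Omega(1)}$. The bound of [11] is the case $d=s|\Sigma|$.
4. **Membership Queries Only:** The MA of size at most $s$ and nil-dimension at most $d$ are learnable in polynomial time without equivalence queries if and only if $\binom{s+d}{d}$ is polynomial in $s|\Sigma|$ (Theorem 3 and Corollary 1).

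Our learner, unlike that of [11], is randomized and is given an upper bound on $s$. Its polynomial overhead is also larger.

The closest earlier results on avoiding counterexamples concern permutation automata, for which $d=0$. Rivest and Schapire [19, 20] learn these by random walks, in the spirit of [1], in time polynomial in the number of states or in the diversity. Both quantities can be exponential in the MA size. Becker and Breuillard [6] prove strong anti-concentration bounds for random walks on semisimple groups. Their matrices are invertible, and their rate is exponentially small in the square of the dimension. Identity tests for noncommutative branching programs [13, 10] substitute matrices for the letters, which a membership query cannot do.

We borrow several ideas. The matrix form of the hypothesis, and the idea of checking it before each equivalence query, are from [11]. The binary search is from [19]. The chain of subspaces in Section 3 is the analogue of Fujishige's decomposition of a polymatroid [14], and our use of it resembles the method of Lovász and Simonovits [16]. The lower bound combines Moore's combination locks [18] with the Schreier graphs of Grigorchuk's groups [15]. That choice was suggested by the work of Bartholdi and Erschler on inverted orbits [5].

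## 2 Preliminaries

### 2.1 Concept Classes

Let $\mathcal F$ be a field and let $\Sigma$ be an alphabet with $t\ge2$ letters. The empty word is $\varepsilon$, a *factor* is a contiguous subword, and $\log$ is to base $2$. Given square matrices $\Lambda^{(\sigma)}$, $\sigma\in\Sigma$, we write $\Lambda^{(w)}=\Lambda^{(w_1)}\cdots\Lambda^{(w_n)}$ for a word $w=w_1\cdots w_n$.

An *MA of size $s$* consists of $s\times s$ matrices $\Lambda^{(\sigma)}$ and row vectors $\beta,\gamma\in\mathcal F^s$. It computes
$$f(w)=\beta\Lambda^{(w)}\gamma^T.$$
Write $\chi(A)=\det(xI-A)$. Let $d_\sigma$ be the multiplicity of $0$ as a root of $\chi(\Lambda^{(\sigma)})$. The *nil-dimension* is
$$\operatorname{nil}(\Lambda)=\sum_{\sigma\in\Sigma}d_\sigma .$$
For $0\le d\le ts$, the class $\mathrm{MA}(s,d)$ consists of the functions computed by an MA of size at most $s$ and nil-dimension at most $d$.

A DFA, possibly with undefined transitions, is an MA with 0-1 matrices. Its nil-dimension is the number of pairs $(q,\sigma)$ such that repeating the letter $\sigma$ never brings the state $q$ back to itself.

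### 2.2 Properties of MA

By Fitting's decomposition, the row space of $(\Lambda^{(\sigma)})^s$ has codimension $d_\sigma$, and $\Lambda^{(\sigma)}$ maps it bijectively onto itself.

The *reachable space* of an MA is the span of the vectors $\beta\Lambda^{(w)}$. Passing to an invariant subspace or to a quotient replaces each characteristic polynomial by a divisor. So restricting an MA to its reachable space increases neither the size nor the nil-dimension. A minimal MA for $f$ is obtained from any other by such steps, and it is unique up to similarity [9]. Hence it minimizes both parameters at once.

The next lemma compares a family of matrices with a compression of it.

**Lemma 1.** *Let $A^{(\sigma)}$ be $n\times n$ matrices and let $1\le\ell\le n$. Let $P$ be $\ell\times n$ and $R$ be $n\times\ell$, with $PR=I$. Put $T^{(\sigma)}=PA^{(\sigma)}R$, and call a word $v$ exact if $PA^{(v)}R=T^{(v)}$. There are matrices $B^{(\sigma)},C^{(\sigma)}$ and square matrices $D^{(\sigma)}$ of order $n-\ell$ such that*
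$$E(\sigma w\tau)=B^{(\sigma)}D^{(w)}C^{(\tau)}\qquad(\sigma,\tau\in\Sigma,\ w\in\Sigma^*)$$
*has the following properties.*

1. *If some word is not exact, then $E$ is not identically zero.*
2. *If $|u|\ge2$ and all factors of $u$ are exact, then $E(u)=0$.*
3. *If $\sigma^j$ is exact for all $j\le n$, then $\chi(A^{(\sigma)})=\chi(T^{(\sigma)})\chi(D^{(\sigma)})$.*

*Proof.* Use the basis formed by the rows of $P$ followed by a basis of $\{v:vR=0\}$. In this basis $P=(I\mid0)$, $R=P^T$ and
$$A^{(\sigma)}=\begin{pmatrix}T^{(\sigma)}&B^{(\sigma)}\\ C^{(\sigma)}&D^{(\sigma)}\end{pmatrix}.$$
Expand the upper left block of $A^{(u)}$ for $|u|\ge2$. One term is $T^{(u)}$ and one is $E(u)$. Every other term is a product containing $E(v)$ for a proper factor $v$ of $u$. This gives (1), and it gives (2) by induction on $|u|$.

Under the assumption of (3), part (2) gives $B^{(\sigma)}(D^{(\sigma)})^iC^{(\sigma)}=0$ for $0\le i<n-\ell$. By the Cayley–Hamilton theorem, $B^{(\sigma)}(xI-D^{(\sigma)})^{-1}C^{(\sigma)}=0$. The Schur complement formula for $\det(xI-A^{(\sigma)})$ now gives (3). ∎

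### 2.3 The Learning Model

We use Angluin's model [2]. A *membership query* on $w$ returns $f(w)$. An *equivalence query* on a hypothesis $h$ returns *yes* if $h\equiv f$. Otherwise it returns a word $z$ with $h(z)\ne f(z)$, chosen by the teacher, and the value $f(z)$. We denote by $m\ge2$ a bound on the length of these counterexamples.

The learner may toss coins and is given $s$. Each field operation costs one step. Throughout, $0<\delta\le1/2$ is a bound on the failure probability.

## 3 Random Words and Subspaces

For $L>0$, let $\mathcal D_L$ be the following distribution on words. Start with $\varepsilon$. At each step, stop with probability $1/(L+1)$, and otherwise append a uniformly random letter. The expected length is $L$.

In this section we prove the following.

**Theorem 1.** *Consider an MA of size at most $s$ and nil-dimension at most $d$, with reachable space $V$. Let $L\ge2ts^2$. For every subspace $Z\subseteq V$,*
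$$\Pr_{w\sim\mathcal D_L}[\beta\Lambda^{(w)}\notin Z]\ \ge\ \theta\cdot(\dim V-\dim Z),\qquad\text{where }\ \theta=\frac1{3sL\binom{s+d}{d}}.$$
*If $d=0$, this holds with $\theta=1/(2s)$. In particular, if $f\not\equiv0$ then $\Pr[f(w)\ne0]\ge\theta$.*

The proof splits $V$ into layers, ordered by probability per dimension. We show that a large increase from one layer to the next must be paid for by zero eigenvalues.

*Proof.* The last assertion is the case $Z=\{v\in V:v\gamma^T=0\}$. The bounds decrease with $s$ and $d$. So we may assume that $V=\mathcal F^s$, that $s\ge1$, and that the nil-dimension is exactly $d$. Put
$$p(W)=\Pr[\beta\Lambda^{(w)}\notin W],\qquad \eta=\frac tL\le\frac1{2s^2}.$$

We define a chain $V=W_0\supsetneq W_1\supsetneq\cdots\supsetneq W_q=0$. Given $W_{i-1}\ne0$, let $W_i$ be a proper subspace $W$ of $W_{i-1}$ that minimizes
$$\frac{p(W)-p(W_{i-1})}{\dim W_{i-1}-\dim W},$$
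and let $\theta_i$ be the minimum.

The minimum exists even over an infinite field. Take a minimizing sequence of subspaces of one dimension. The vector $\beta\Lambda^{(w)}$ takes countably many values. By a diagonal argument we may assume that each value is eventually always inside, or eventually always outside, the subspaces of the sequence. The values of the first kind lie in one subspace of $W_{i-1}$ of that dimension. By dominated convergence, this subspace is a minimizer.

Put $\theta_0=0$ and $n_i=\dim W_{i-1}-\dim W_i$. The ratio of the candidate $W_{i+1}$ at step $i$ is a weighted average of $\theta_i$ and $\theta_{i+1}$. Therefore
$$0\le\theta_1\le\cdots\le\theta_q,\qquad p(W_k)=\sum_{i\le k}n_i\theta_i. \tag{1}$$

**Claim 1.** *For a subspace $Z$, put $c_j(Z)=\dim W_j-\dim(W_j\cap Z)$. Then*
$$p(Z)\ge\sum_{j=0}^{q-1}(\theta_{j+1}-\theta_j)\,c_j(Z).$$

*Proof of Claim 1.* The subspace $Z_i=(Z\cap W_{i-1})+W_i$ has codimension $c_{i-1}(Z)-c_i(Z)$ in $W_{i-1}$. By the choice of $\theta_i$, the set $W_{i-1}\setminus Z_i$ has probability at least $\theta_i(c_{i-1}(Z)-c_i(Z))$. These sets are disjoint from each other and from $Z$. Add the bounds and sum by parts, using $c_q(Z)=0$. ∎

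In particular, $p(Z)\ge\theta_1(s-\dim Z)$. It remains to prove that $\theta_1\ge\theta$.

Let $U_\sigma$ be the row space of $(\Lambda^{(\sigma)})^s$. Define
$$a_{i,\sigma}=n_i-\big(\dim(W_{i-1}\cap U_\sigma)-\dim(W_i\cap U_\sigma)\big),\qquad a_i=\sum_\sigma a_{i,\sigma}.$$
These are nonnegative integers. We have $\sum_i a_{i,\sigma}=d_\sigma$, and so $\sum_i a_i=d$. Put
$$J_k=\sum_{i\le k}(a_i+\eta n_i)\theta_i .$$
Let $r$ be the first index with $\beta\notin W_r$. Then $1\le r\le q\le s$.

**Claim 2.** *We have $\theta_{k+1}\le\theta_k+J_k$ for $1\le k<r$, and $J_r\ge\eta$.*

*Proof of Claim 2.* Fix $1\le k\le r$ and let $Z_\sigma=\{v:v\Lambda^{(\sigma)}\in W_k\}$. Conditioned on being nonempty, a word from $\mathcal D_L$ is a word from $\mathcal D_L$ followed by an independent uniform letter. Hence
$$(t+\eta)\,p(W_k)=\eta\,[\beta\notin W_k]+\sum_\sigma p(Z_\sigma), \tag{2}$$
where the bracket is $1$ if the condition holds and $0$ otherwise.

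Let $j<k$. The matrix $\Lambda^{(\sigma)}$ maps $W_j\cap U_\sigma\cap Z_\sigma$ injectively into $W_k\cap U_\sigma$. Therefore
$$
\begin{aligned}
c_j(Z_\sigma)&\ge\dim(W_j\cap U_\sigma)-\dim(W_j\cap U_\sigma\cap Z_\sigma)\\
&\ge\dim(W_j\cap U_\sigma)-\dim(W_k\cap U_\sigma)=\sum_{j<i\le k}(n_i-a_{i,\sigma}).
\end{aligned}
$$
So in Claim 1 for $Z_\sigma$, the terms with $j<k$ add up to at least
$$\sum_{i\le k}(n_i-a_{i,\sigma})\theta_i=p(W_k)-\sum_{i\le k}a_{i,\sigma}\theta_i .$$
For $k=r$, substituting this into (2) and using (1) gives $J_r\ge\eta$.

For $k<r$, the proper subspace $W_k$ contains $\beta$. Since $V$ is the reachable space, $W_k$ is not invariant under some $\Lambda^{(\sigma)}$. For that letter $c_k(Z_\sigma)\ge1$, and the term $j=k$ of Claim 1 contributes at least $\theta_{k+1}-\theta_k$ more. Now (2) gives $J_k\ge\theta_{k+1}-\theta_k$. ∎

Suppose first that $d=0$. Then $J_k=\eta\,p(W_k)\le\eta$. Claim 2 gives $\theta_r\le\theta_1+s\eta$ and $1\le p(W_r)\le s\theta_r$. Thus $\theta_1\ge1/s-s\eta\ge1/(2s)$.

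Now suppose that $d\ge1$. Put
$$\lambda=s/d,\qquad b_k=a_k+\eta n_k,\qquad \Phi_k=\theta_k+\lambda J_k.$$
Then $\Phi_1=(1+\lambda b_1)\theta_1$. For $1\le k<r$, Claim 2 gives
$$
\begin{aligned}
\Phi_{k+1}&=(1+\lambda b_{k+1})\theta_{k+1}+\lambda J_k\\
&\le(1+\lambda b_{k+1})\big(\theta_k+(1+\lambda)J_k\big)\le(1+\lambda b_{k+1})(1+1/\lambda)\,\Phi_k .
\end{aligned}
$$
Since $a_k$ is a nonnegative integer, $1+\lambda b_k\le(1+\lambda)^{a_k}e^{\lambda\eta n_k}$. Also $\lambda\eta s\le1/2$. Hence
$$\lambda\eta\le\Phi_r\le\theta_1\sqrt e\,(1+d/s)^{s-1}(1+s/d)^d .$$
In the binomial expansion of $\big(\frac s{s+d}+\frac d{s+d}\big)^{s+d}=1$, the term with exponents $s$ and $d$ is the largest. This gives $(1+d/s)^s(1+s/d)^d\le(s+d+1)\binom{s+d}{d}$. Therefore
$$\theta_1\ge\frac{(s+d)\,\eta}{\sqrt e\,d\,(s+d+1)\binom{s+d}{d}}\ge\frac{\eta}{3d\binom{s+d}{d}}\ge\frac1{3sL\binom{s+d}{d}},$$
where the last step uses $d\le ts$. ∎

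## 4 The Algorithm and Its Analysis

When $d$ is large, Theorem 1 gives a very small probability for the target as a whole. We apply it instead to the states that are added between two consecutive equivalence queries. If random words missed these states, then they carry a large share of $\log\binom{s+d}{d}$.

### 4.1 The Learning Algorithm

The learner queries $f(\varepsilon)$ and works with $f+1-f(\varepsilon)$, subtracting the constant again from every hypothesis. Adding a constant takes one state with eigenvalue $1$. So we assume that $f(\varepsilon)=1$, that the size is at most $s+1$, and that the nil-dimension is at most $d$.

A *table* of order $\ell$ is a pair of lists $x_1=\varepsilon,x_2,\dots,x_\ell$ and $y_1=\varepsilon,y_2,\dots,y_\ell$ for which $N=[f(x_iy_j)]_{i,j}$ is non-singular. Put
$$M^{(w)}=[f(x_iwy_j)]_{i,j},\qquad T^{(\sigma)}=M^{(\sigma)}N^{-1},\qquad h(w)=e_1T^{(w)}Ne_1^T ,$$
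where $e_1$ is the first unit vector. Here $M^{(w)}$ is defined directly for every word, while $T^{(w)}$ is a product of the matrices $T^{(\sigma)}$.

The table *explains* $w$ if $M^{(w)}=T^{(w)}N$. To *check* $w$ is to test this equality, which takes $\ell^2$ membership queries. The empty word and all letters are explained. If $w$ is explained then $h(w)=f(w)$, so a counterexample is never explained.

**Fact 1.** *Given an unexplained word $w$, the table can be extended to order $\ell+1$ with $O(\ell^2\log|w|)$ membership queries.*

*Proof.* Binary search finds an explained prefix $u$ whose next prefix $u\sigma$ is unexplained. Then
$$M^{(u\sigma)}\ne T^{(u)}T^{(\sigma)}N=M^{(u)}N^{-1}M^{(\sigma)}.$$
Take an entry $(i,j)$ where the two sides differ, and append $x_iu$ and $\sigma y_j$ to the lists. The difference in that entry is the Schur complement of $N$ in the new matrix. So the new matrix is non-singular. ∎

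Fix $K\ge2$ and put
$$L=2ts^2,\qquad \xi=\frac1{6Kt^2sL}.$$
A *test word* is $\sigma w\tau$, where $w\sim\mathcal D_L$ and $\sigma,\tau$ are uniform letters, all independent. The algorithm starts with the table of order $1$ and with $z=\varepsilon$.

1. Check $z$. Check $\sigma^j$ for all $\sigma\in\Sigma$ and all $j\le s+1$.
2. Draw $\lceil\xi^{-1}\ln((s+1)/\delta)\rceil$ fresh test words and check all their factors.
3. *Accept* the table and ask an equivalence query with $h$. If the answer is *yes*, output $h$. Otherwise let $z$ be the counterexample and go to step 1.

Whenever a check in step 1 or 2 fails, the algorithm extends the table by Fact 1 and returns to step 1.

### 4.2 Correctness of the Algorithm

**Fact 2.** *Every table has order at most $s+1$. Every accepted table has $\operatorname{nil}(T)\le d$.*

*Proof.* Let $P$ have the rows $\beta\Lambda^{(x_i)}$, and let $R=(\Lambda^{(y_1)}\gamma^T|\cdots|\Lambda^{(y_\ell)}\gamma^T)N^{-1}$. Then $P\Lambda^{(v)}R=M^{(v)}N^{-1}$ for every word $v$. In particular $PR=I$, so $\ell\le s+1$.

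Apply Lemma 1 with $A=\Lambda$. The exact words are the explained ones. By step 1 and part (3) of the lemma, $\chi(T^{(\sigma)})$ divides $\chi(\Lambda^{(\sigma)})$ for every $\sigma$. ∎

It follows that the algorithm halts with a correct hypothesis.

Call a table *good* if a test word has an unexplained factor with probability at most $\xi$. A table that is not good passes step 2 with probability at most $\delta/(s+1)$. There are at most $s+1$ tables, and each enters step 2 at most once. So with probability at least $1-\delta$, all accepted tables are good.

**Lemma 2.** *Consider two consecutive accepted tables, of orders $\ell<\ell'$ and with matrices $T$ and $T'$. Put*
$$\Delta s=\ell'-\ell,\qquad \Delta d=\operatorname{nil}(T')-\operatorname{nil}(T).$$
*Then $\Delta d\ge0$. If both tables are good, then $\binom{\Delta s+\Delta d}{\Delta d}\ge K$.*

*Proof.* Primes refer to the second table. Let $P=(I_\ell\mid0)$ and $R=N'P^TN^{-1}$. Then $PR=I$. If the second table explains $v$, then
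$$PT'^{(v)}R=PM'^{(v)}P^TN^{-1}=M^{(v)}N^{-1}. \tag{3}$$
In particular $PT'^{(\sigma)}R=T^{(\sigma)}$. Apply Lemma 1 with $A=T'$. By (3), a word explained by the second table is exact if and only if it is explained by the first.

Both tables explain $\sigma^j$ for all $j\le s+1$. By part (3) of Lemma 1, the matrices $D^{(\sigma)}$, which have order $\Delta s$, satisfy $\operatorname{nil}(D)=\Delta d$. In particular $\Delta d\ge0$.

The counterexample to the first table is explained by the second, because of step 1. It is not explained by the first. By part (1), there are letters $\sigma,\tau$ and an entry $g(w)$ of $B^{(\sigma)}D^{(w)}C^{(\tau)}$ that is not identically zero. The function $g$ is in $\mathrm{MA}(\Delta s,\Delta d)$, and $\Delta s\le s$. By Theorem 1, a test word $u$ satisfies
$$\Pr[E(u)\ne0]\ge\frac1{3t^2sL\binom{\Delta s+\Delta d}{\Delta d}} .$$

By part (2), $E(u)\ne0$ implies that one of the two tables fails to explain some factor of $u$. If both tables are good, this has probability at most $2\xi=1/(3Kt^2sL)$. Comparing the two bounds proves the lemma. ∎

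### 4.3 The Complexity of the Algorithm

**Theorem 2.** *Let $\mathcal F$ be any field, $f\in\mathrm{MA}(s,d)$ and $K\ge2$. The algorithm, which is not given $d$, outputs an MA equivalent to $f$. With probability at least $1-\delta$ it receives at most*
$$r^*=\left\lfloor\frac{\log\binom{s+d}{d}}{\log K}\right\rfloor$$
*counterexamples. The expected number of membership queries is*
$$O\big(Kt^5s^{10}\log(s/\delta)+s^3\log m\big),$$
*and the expected time is polynomial in $K,s,t,m$ and $\log(1/\delta)$.*

*A learner that is also given $d$ asks at most $r^*$ equivalence queries and succeeds with probability at least $1-\delta$.*

*Proof.* Suppose that all accepted tables are good and that $r$ counterexamples are received. Let $\Delta s_i$ and $\Delta d_i$ be the increments of Lemma 2. By Fact 2, $\sum_i\Delta s_i\le s$ and $\sum_i\Delta d_i\le d$. Lemma 2 and Vandermonde's identity give
$$K^r\le\prod_{i=1}^r\binom{\Delta s_i+\Delta d_i}{\Delta d_i}\le\binom{\sum_i(\Delta s_i+\Delta d_i)}{\sum_i\Delta d_i}\le\binom{s+d}{d}.$$
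Hence $r\le r^*$. A learner that knows $d$ and has received $r^*$ counterexamples can therefore output its next accepted hypothesis without asking about it.

There are at most $s+1$ tables, and each receives $O(Kt^2sL\log(s/\delta))$ test words. A test word has $O(L^2)$ factors in expectation, and one check costs $O(s^2)$ queries. This gives the first term of the bound. The binary searches on counterexamples give the second term, and all other queries are dominated by these.

Each extension appends a prefix of a checked word to some $x_i$ and prepends a letter to some $y_j$. So the queried words have polynomial expected length, and the time bound follows. ∎

## 5 Learning from Membership Queries Only

For $K>\binom{s+d}{d}$, Theorem 2 uses no equivalence queries. In this case a direct algorithm is more economical.

**Theorem 3.** *Over any field, $\mathrm{MA}(s,d)$ is learnable with probability at least $1-\delta$ from*
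$$O\left(t^2s^4\binom{s+d}{d}\log(s/\delta)\right)$$
*membership queries, in expected time polynomial in this number. For $d=0$, $O(ts^2\log(s/\delta))$ queries suffice.*

*Proof.* Restrict the target to its reachable space. Let $L=2ts^2$ and take $\theta$ from Theorem 1. Let $X$ consist of $\varepsilon$ and $\lceil\theta^{-1}\ln(s/\delta)\rceil$ independent words from $\mathcal D_L$. By Theorem 1, each new word multiplies the expected codimension of the span of the vectors $\beta\Lambda^{(x)}$ by at most $1-\theta$. So with probability at least $1-\delta$ these vectors span the whole space. Assume that they do.

Put $G(y)=(f(xy))_{x\in X}$. The vectors $G(y)$ satisfy exactly the same linear relations as the vectors $\Lambda^{(y)}\gamma^T$. If $G(\varepsilon)=0$ then $f\equiv0$. Otherwise start with $Y=\{\varepsilon\}$. For each $y\in Y$ and each letter $\sigma$, query $G(\sigma y)$. Add $\sigma y$ to $Y$ if this vector is independent of the current ones. This ends with $|Y|\le s$, after at most $|X|(ts+1)$ queries.

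Let $U$ have the columns $\Lambda^{(y)}\gamma^T$, $y\in Y$. The relations found give matrices $T^{(\sigma)}$ with $\Lambda^{(\sigma)}U=UT^{(\sigma)}$. Thus $f(w)=(\beta U)T^{(w)}e_1^T$, and the vector $\beta U=(f(y))_{y\in Y}$ is known. ∎

## 6 Optimal Equivalence Query Complexity

We now show that Theorem 2 is optimal for every $s$ and $d$. When $d$ is a sufficiently large multiple of $s$, ordinary combination locks suffice. When $d$ is much smaller than $s$, each zero eigenvalue must hide $\Omega(\log(s/d))$ bits, even from arbitrarily long queries. We begin with an automaton that does this.

### 6.1 A Gate of Constant Nil-Dimension

A *gate of order $k\ge1$* has states $0,1,\dots,2^{k+1}-1$ and letters $a,b,c$. For $1\le i<2^k$, the pair $\{2i-1,2i\}$ has *level* $j$ if $2^{j-1}$ is the largest power of two dividing $i$. The *key* is a sequence $\omega_1,\dots,\omega_k$ of nonempty subsets of $\{b,c\}$. The transitions are as follows.

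- The letter $a$ swaps $2i$ and $2i+1$ for every $i$.
- A letter $x\in\{b,c\}$ swaps the states of a pair of level $j$ if $x\in\omega_j$, and fixes them otherwise.
- In state $0$, the letters $b$ and $c$ are undefined, and the run dies.
- In the last state, the letters $b$ and $c$ lead out of the gate.

A run starts in state $0$. A word *opens* the gate if its run leads out. For every key, some word opens the gate. Only the two end states, with the letters $b$ and $c$, lie on no cycle. So a gate contributes $4$ to the nil-dimension.

**Lemma 3.** *For a uniformly random key, any fixed word opens a gate of order $k$ with probability at most $(2/3)^k\le2^{-k/2}$.*

*Proof.* For $0\le j\le k$, let $\mathcal A_j$ be the event that the run reads $b$ or $c$ in state $2^{j+1}-1$. This event depends only on $\omega_1,\dots,\omega_j$. We have $\mathcal A_j\subseteq\mathcal A_{j-1}$, and $\mathcal A_k$ is the event that the gate opens.

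Fix $j\ge1$ and $\omega_1,\dots,\omega_{j-1}$. Follow the run until it first reads $b$ or $c$ in state $0$ or in state $2^{j+1}-1$. Until then it stays between these states.

Identify each state $y$ in this range with its mirror image $2^{j+1}-1-y$. The reflection commutes with $a$ and preserves levels. The only pair of level $j$ in the range is the central pair $\{2^j-1,2^j\}$, and its two states are identified. So the run on the identified states does not depend on $\omega_j$. Neither does the time at which we stop following it. If that time never comes, then $\mathcal A_j$ fails.

Otherwise let $n_b$ and $n_c$ count the letters $b$ and $c$ read in the central pair before that time. The event $\mathcal A_j$ holds exactly when the run has changed halves an odd number of times. For the three choices of $\omega_j$, the number of changes is $n_b$, $n_c$ and $n_b+n_c$. At most two of these are odd. Hence $\Pr[\mathcal A_j]\le\frac23\Pr[\mathcal A_{j-1}]$. ∎

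### 6.2 The Lower Bound

**Theorem 4.** *Let $\mathcal F$ be any field, $t\ge2$, $0\le d\le ts$ and $Q\ge st$. Put*
$$r=\left\lfloor\frac{\log\binom{s+d}{d}}{1500\log Q}\right\rfloor .$$
*For every randomized learner, with arbitrary hypotheses and unlimited computation, there are a target in $\mathrm{MA}(s,d)$ and a teacher such that the following holds with probability at least $3/4$. The learner does not identify the target with at most $Q$ membership queries and fewer than $r$ equivalence queries. Moreover, all counterexamples it receives within these limits have length less than $s$.*

*Proof.* Assume that $r\ge1$, and so $d\ge1$. The target is a random DFA with undefined transitions. It has $r$ *selector* states, $r$ *locks* with independent random keys, and one accepting state that is fixed by all letters. The run starts in the first selector. The letter $a$ permutes the selectors cyclically, and the letter $b$ leads from selector $i$ into lock $i$. Other letters fix the selectors. Opening a lock leads to the accepting state.

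We choose the locks so that every lock can be opened, but any fixed word opens it with probability at most $Q^{-4}$.

*Case 1: $d\ge2s$.* Let $q=\lfloor d/s\rfloor$, so $2\le q\le t\le Q$. Then
$$\binom{s+d}{d}\le(e(q+2))^s\le q^{4s}.$$
Fix $q$ active letters, including $a$ and $b$. All other letters act as the identity. A lock is a path of $n=\lceil4\log Q/\log q\rceil$ states. In each state, one random active letter advances and the other active letters are undefined. A fixed word opens the lock with probability at most $q^{-n}\le Q^{-4}$.

The size is at most $r(n+2)\le7r\log Q/\log q\le s$. The nil-dimension is at most $qs\le d$.

*Case 2: $d<2s$.* Let $k=\lceil\log(2s/d)\rceil$. Then $1\le k\le2\log Q$ and $2^k\le4s/d$. Also
$$\binom{s+d}{d}\le(9s/d)^d\le2^{4kd}.$$
A lock is a series of $n=\lceil8\log Q/k\rceil\le10\log Q/k$ independent gates of order $k$. The exit of each gate leads to state $0$ of the next. The part of a word that remains on entering a gate depends only on the keys of the earlier gates. By Lemma 3, a fixed word opens the lock with probability at most $2^{-kn/2}\le Q^{-4}$.

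There are $rn\le40d/1500\le d/36$ gates. The nil-dimension is $r+4rn\le d$, and the size is at most $3\cdot2^k rn$.

To use only two letters, add a counter modulo $3$ to the state. The first letter increments the counter. The second acts as $a$, $b$ or $c$ according to the counter. Any further letters act as the identity. The nil-dimension is unchanged, and the size is at most $9\cdot2^k rn\le s$. The translation of a word into $\{a,b,c\}^*$ does not depend on the keys, so the probability bound is also unchanged.

*The teacher.* In both cases, let $\Omega_i$ be the set of words that enter lock $i$, and let $\Omega_0$ contain the remaining words. This partition does not depend on the keys. Call a word *short* if its length is less than $s$. We have:

1. $f=0$ on $\Omega_0$, and on $\Omega_i$ the function $f$ depends only on the key of lock $i$.
2. $\Pr[f(w)\ne0]\le Q^{-4}$ for every fixed word $w$.
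3. For all keys and all $i\ge1$, some short word in $\Omega_i$ has value $1$.

For the third property, take a simple path through lock $i$ to the accepting state.

The teacher orders the short words by the index of their class, and then lexicographically. It returns the first one on which the hypothesis is wrong. If there is none, it answers in any valid way.

*The analysis.* Fix the coins of the learner, and count its output as one more hypothesis. Consider the following simulated run. After $j$ hypotheses, membership queries in $\Omega_0\cup\dots\cup\Omega_j$ are answered correctly, and all others are answered with $0$. Hypothesis $j+1$ is answered with its first short error in $\Omega_0\cup\dots\cup\Omega_{j+1}$. The simulation ends if there is no such error, if the learner halts or exceeds $Q$ membership queries, or after $r$ hypotheses.

Up to and including the choice of hypothesis $j+1$, the simulation depends only on the keys of the first $j$ locks. By properties 1 and 2, each membership answer is wrong with probability at most $Q^{-4}$.

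Hypothesis $j+1$ agrees with $f$ on all short words of $\Omega_{j+1}$ with probability at most $Q^{-4}$ as well. If it vanishes on all of them, it is wrong by property 3. Otherwise, fix one on which it is nonzero and apply property 2.

Since $r\le s\le Q$ and $Q\ge2$, all these events together have probability at most $(Q+r)Q^{-4}\le1/4$. If none occurs, the simulation coincides with the real run, all its hypotheses are wrong, and all its counterexamples are short. Averaging over the coins and the keys gives one fixed target as required. ∎

### 6.3 The Tight Bound

We combine the upper and the lower bound. The learners below are given $s$ and $d$, and succeed with probability at least $2/3$.

**Corollary 1.** *Put $H=\log\binom{s+d}{d}$. The following hold for $\mathrm{MA}(s,d)$ over every field.*

1. *There is an absolute constant $C$ with the following property. If $m\ge s$ and $Q\ge(st\log m)^C$, then with $Q$ membership queries, $\lfloor2H/\log Q\rfloor$ equivalence queries are sufficient and $\lfloor H/(1500\log Q)\rfloor$ are necessary.*
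2. *For every constant $c>0$, some polynomial time learner asks at most $\lfloor cH/\log(st)\rfloor$ equivalence queries. Every polynomial time learner needs at least $\lfloor c'H/\log(st)\rfloor$, for some constant $c'>0$ that depends on the learner.*
3. *Polynomial time learning from membership queries alone is possible if and only if $\binom{s+d}{d}\le(st)^{O(1)}$.*

*Proof.* For the upper bounds in (1) and (2), apply Theorem 2 with $\delta=1/6$, and with $K=\sqrt Q$ and $K=(st)^{\lceil1/c\rceil}$ respectively. Stop the learner when it exceeds six times the bound on its expected cost. By Markov's inequality this adds at most $1/6$ to the failure probability. The upper bound in (3) follows in the same way from Theorem 3.

The lower bound in (1) is Theorem 4. While all counterexamples are short, a polynomial time learner asks at most $Q=(st)^{O(1)}$ membership queries. Theorem 4 with this $Q$ gives the lower bound in (2). If the learner asks no equivalence queries, Theorem 4 forces $r=0$. This means $\binom{s+d}{d}<Q^{1500}$, which proves (3). ∎

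We leave open whether a deterministic polynomial time learner achieves the same bounds.
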